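\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}

\title{Full vs.\ no information best choice game:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two buyers inspect the same $N\ge3$ objects one by one, and each wants the best. The first sees only relative ranks, while the second sees the values. An object claimed by both goes to the first with probability $p\le1/2$. Skarupski and Szajowski attached a bimatrix game to each state of this process and listed its Nash equilibria. We give a short proof of their list for all moments from the classical secretary threshold $n^*$ on. Before $n^*$ the list is not correct: for $p<1/2$ the informed buyer must raise his threshold, and in an example the other buyer prefers to stop. For these moments we give equilibria in terms of recursively defined continuation values.
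\end{abstract}

\section{Introduction.}
The secretary problem, whose history is told by Ferguson~\cite{Fer}, has two basic forms. In the no-information form only relative ranks are observed. In the full-information form one observes values drawn from a known distribution. Both are solved in Gilbert and Mosteller~\cite{GM}, the first by a threshold in time and the second by thresholds in value. Stopping games go back to Dynkin~\cite{Dyn}. Skarupski and Szajowski~\cite{SS} let observers of the two kinds compete on one sequence. Their description of the equilibrium states is the subject of this note.

\subsection{Business motivation.}
The informed player of~\cite{SS} is a firm that can have every offer appraised. Its rival is a private customer, who can only tell whether an offer beats the earlier ones. The question is which of them has to give up the rule he would follow if he were alone. The answer in~\cite{SS} is that only the customer does. We shall see that for $p<1/2$ the firm has to change its rule as well.

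\subsection{Related game models.}
Ties are settled by random priority, as in Szajowski~\cite{Sza}. Other stopping games with unequally informed players are studied by Jacobovic~\cite{Jac} and Ramsey~\cite{Ram}. The only earlier argument known to us for the present game is that of~\cite{SS}. Ramsey also cites a 2023 publication by the same authors, which we have not seen. All our remarks concern the 2018 arXiv version.

Our tools are classical. The chain of candidates is that of Bojdecki~\cite{Boj}. Dividing by the probability that the current candidate is the best is the usual way of deriving the thresholds of~\cite{GM}. Lemma~\ref{lem:I} is a closure property of the kind used in the monotone case of optimal stopping~\cite{CRS}. The number $0.8$ in its proof is a rounding of the Gilbert--Mosteller constant $0.804\ldots$; for finer estimates of the thresholds see Gnedin~\cite{Gne}.

\subsection{Mathematical formulation of the problem.}
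Throughout, $N\ge3$ and $0\le p\le1/2$. Let $X_1,\dots,X_N$ be independent and uniform on $[0,1]$. The $n$th object is a \emph{candidate} if $X_n=\max\{X_1,\dots,X_n\}$. The state is then $(n,x)$, where $x=X_n\in(0,1]$. Player~I sees ranks and player~II sees values. Each chooses between stopping (S) and going forward (F). Put
\[
H_n=\sum_{j=n}^{N-1}\frac1j,\qquad \Phi_r(x)=\sum_{j=1}^{r}\frac{x^{-j}-1}{j}.
\]
The one-player thresholds are $n^*=\min\{n:H_n\le1\}$ and the roots $x_n$ of $\Phi_{N-n}(x)=1$, with $x_N=0$. Since $\Phi_r(x)$ increases in $r$ and decreases in $x$, the sequence $x_n$ is decreasing.

The main result of~\cite{SS} consists of its Lemmas 1--5. They assert that, for the moment $\tilde n$ defined in \eqref{eq:ntilde} below, the following pairs are equilibria.\footnote{Our $n^*$ is the one in the figure and the table of~\cite{SS}. Formula (12) there gives $n^*-1$; we return to this in Section~\ref{sec:end}. Lemma~3 there is printed with $n\le\tilde n$, which overlaps Lemma~2. We read $n<\tilde n$, as in the argument that precedes it.}
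\begin{equation}\label{eq:claim}
\begin{array}{c|c|c}
 & x\le x_n & x>x_n\\ \hline
n\ge\tilde n & (S,F) & (S,S)\\
n^*\le n<\tilde n & (F,F) & (S,S)\\
n<n^* & (F,F) & (F,S)
\end{array}
\end{equation}
We prove the first two rows in full. Both entries of the last row are false in general, so the result cannot be proved as stated, and we correct that row.

The simplification concerns player~II. One monotone function settles his choice in every region. It replaces the separate verifications in~\cite{SS}, including the double-sum inequality (17) there. Most of the remaining work supplies a step that~\cite{SS} needs but does not prove: the inequality which defines $\tilde n$ stays true after $\tilde n$.

\section{Formulation and solution of the game}
\subsection{The description of the model}
We use the model of~\cite[Section 2]{SS}. Its rewards $w_{1,n}$ and $w_{2,n}(x)$ are written here as
\[
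a_n=\frac nN(1-H_n),\qquad b_n(x)=x^{N-n}\bigl(1-\Phi_{N-n}(x)\bigr).
\]
Thus $a_n\ge0$ exactly when $n\ge n^*$, and $b_n(x)$ has the sign of $x-x_n$. The expectation of a payoff $f$ at the next candidate, and its average over $[0,x_n]$, are
\[
Tf(n,x)=\sum_{k=n+1}^{N}x^{k-n-1}\int_x^1f(k,y)\,dy,\qquad
\bar Tf(n)=\frac1{x_n}\int_0^{x_n}Tf(n,x)\,dx .
\]
Both are taken to be $0$ for $n=N$. In the state $(n,x)$ the players face the bimatrix game
\begin{equation}\label{eq:matrix}
\begin{array}{c|c|c}
\mathrm{I}\backslash\mathrm{II} & S & F\\ \hline
S & (2p-1)a_n,\ (1-2p)b_n(x) & a_n,\ -b_n(x)\\ \hline
F & -a_n,\ b_n(x) & V_n,\ C_n(x)
\end{array}
\end{equation}
Here $V_n=\bar Tv_1(n)$ and $C_n(x)=Tv_2(n,x)$, where $v_1(k,y)$ and $v_2(k,y)$ are the payoffs of the equilibrium chosen in the later state $(k,y)$. A \emph{solution} is a measurable choice of a Nash equilibrium of \eqref{eq:matrix} in every state, made backwards from $n=N$. As in~\cite{SS}, equilibrium is meant state by state, and the uniform averaging for player~I is part of the model.

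Finally, let $u(k,y)=a_k$ for $y\le x_k$ and $u(k,y)=(2p-1)a_k$ for $y>x_k$. This is the payoff of player~I when he stops and player~II uses the threshold $x_k$. Following~\cite[(15), (16)]{SS}, put
\begin{equation}\label{eq:ntilde}
g_n=\bar Tu(n),\qquad \tilde n=\min\{n\ge n^*:g_n\le a_n\}.
\end{equation}
The set contains $N$, so $\tilde n$ is well defined.

\subsection{Equilibrium states.}
Each statement below follows its proof. By \eqref{eq:matrix}, the gain from playing $S$ instead of $F$ is
\begin{equation}\label{eq:gain}
\begin{array}{c|c|c}
 & \text{against }S & \text{against }F\\ \hline
\text{for player I} & 2p\,a_n & a_n-V_n\\
\text{for player II} & 2(1-p)\,b_n(x) & b_n(x)-C_n(x)
\end{array}
\end{equation}
The signs in the first column are known, so only the second column needs work.

\paragraph{Player II.}
Suppose that $v_2\ge0$ after the moment $n$, so that $C_n\ge0$. Player~II secures a nonnegative payoff by playing $S$ if $b_n(x)\ge0$ and $F$ otherwise. By backward induction, $v_2\ge0$ everywhere. Hence for $n<N$ the continuous function
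\[
\frac{b_n(x)-C_n(x)}{x^{N-n}}=1-\Phi_{N-n}(x)-\sum_{k=n+1}^{N}\frac1{x^{N+1-k}}\int_x^1v_2(k,y)\,dy
\]
is strictly increasing. It equals $1$ at $x=1$ and is at most $0$ at $x=x_n$. If $p<1/2$ it is negative at $x_n$, because stopping secures $v_2(N,\cdot)\ge1-2p>0$. This proves the first lemma.

\begin{lemma}\label{lem:II}
Let $n<N$. Whichever equilibria are chosen after the moment $n$, there is $y_n\in[x_n,1)$ such that $b_n(x)-C_n(x)$ has the sign of $x-y_n$. If $p<1/2$, then $y_n>x_n$.
\end{lemma}

\paragraph{Player I.}
We need two facts about the classical thresholds: for $m=N-n\ge2$,
\begin{equation}\label{eq:x}
x_n^{m}\le x_{n+1}^{m-1},\qquad x_{n+1}<\frac{m-1}{m-0.2}.
\end{equation}
Both come from
\[
\Phi_r(x)=\int_1^{1/x}\frac{t^r-1}{t-1}\,dt=\int_1^{x^{-r}}\frac{1-1/s}{r(1-s^{-1/r})}\,ds .
\]
The last denominator equals $\int_1^st^{-1-1/r}dt$ and grows with $r$. So the upper limit $x_{N-r}^{-r}$, at which the second integral reaches $1$, grows with $r$ too. This is the first fact. The substitution $t=1+s/r$ in the first integral gives $\Phi_r\bigl(\frac r{r+0.8}\bigr)\le\int_0^{0.8}\frac{e^s-1}{s}\,ds=0.993\ldots<1$. With $r=m-1$ this is the second.

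Next we write $g_n-a_n$ as a sum of increments. Put $a_{N+1}=x_{N+1}=0$. Let $n<N$, let the current value be uniform on $[0,x_n]$, and let $\kappa$ be the moment of the next candidate, with $\kappa=N+1$ if there is none. For $n<k\le N+1$ the event $\{\kappa\ge k\}$ has probability
\[
\pi_{n,k}=\frac{x_n^{k-n-1}}{k-n}.
\]
Given this event, the current value is distributed as $x_nU^{1/(k-n)}$, with $U$ uniform on $[0,1]$. The payoff $u$ at the next candidate is $a_\kappa=a_n+\sum_{n<k\le\kappa}(a_k-a_{k-1})$, reduced by $2(1-p)a_\kappa$ if that candidate exceeds $x_\kappa$. Taking expectations, we get
\begin{equation}\label{eq:sum}
g_n-a_n=\sum_{k=n+1}^{N+1}t_{n,k},\qquad t_{n,k}=\pi_{n,k}\,\delta_k(\sigma_{n,k}),
\end{equation}
where
\[
\delta_k(\sigma)=\sigma a_k-a_{k-1},\qquad
\sigma_{n,k}=1-2(1-p)\,\mathbf E\bigl[1-\max\{x_nU^{1/(k-n)},x_k\}\bigr].
\]

Now let $n\ge n^*-1$ and suppose that $g_{n+1}>a_{n+1}$. We show that $g_n>a_n$ by comparing the two sums \eqref{eq:sum} term by term. For $k>n$ we have $a_k\ge0$, so $\delta_k$ is nondecreasing. Since $g_N=0$ and $g_{N-1}\le0$, the supposition forces $m=N-n\ge3$. Put $\lambda=1+1/m$ and $t^\pm=\max\{\pm t,0\}$. We claim that
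\begin{align}
&\lambda\pi_{n,k}\le\pi_{n+1,k}\le\pi_{n,k-1} &&(n+2\le k\le N+1),\label{eq:A}\\
&\sigma_{n+1,k}\le\min\{x_{n+1},\sigma_{n,n+1},\sigma_{n,k-1},\sigma_{n,k}\} &&(n+2\le k\le N+1),\label{eq:B}\\
&\delta_{k+1}(\sigma)^+\le\lambda\,\delta_k(\sigma)^+ &&(n<k\le N,\ \sigma\le x_{n+1}).\label{eq:C}
\end{align}

For \eqref{eq:A}, put $j=k-n-1\le m$. Then $\lambda\le(j+1)/j$, and \eqref{eq:x} gives $x_n^j\le x_{n+1}^{j-j/m}\le x_{n+1}^{j-1}\le x_n^{j-1}$.

For \eqref{eq:B}, note that the maximum in $\sigma_{n+1,k}$ is pointwise at most each of the other three maxima. It is also at most $x_{n+1}$, and $2(1-p)\ge1$.

In \eqref{eq:C} the left side is $0$ for $k=N$. For $k<N$ put $h=1-H_k\ge0$ and $\rho=\sigma(1+1/k)$. The numbers $Na_{k-1}$, $Na_k$, $Na_{k+1}$ equal $(k-1)h-1$, $kh$, $(k+1)(h+1/k)$. Therefore
\[
N\delta_{k+1}(\sigma)=\rho+kh(\rho-1),\qquad N\delta_k(\sigma)=1+kh(\rho-1)+h(1-\sigma).
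\]
So $\delta_{k+1}(\sigma)\le\delta_k(\sigma)$ if $\rho\le1$, and $\delta_{k+1}(\sigma)\le\rho\,\delta_k(\sigma)$ if $\rho>1$. It remains to check that $\rho\le\lambda$. From $1\ge H_{n+1}\ge\ln\frac N{n+1}$ we get $m-1\le1.72(n+1)$. By \eqref{eq:x} and $m\ge3$,
\[
\rho\le x_{n+1}\Bigl(1+\frac1{n+1}\Bigr)\le\frac{m+0.72}{m-0.2}\le\lambda .
\]

Together, \eqref{eq:A}--\eqref{eq:C} give
\[
t_{n+1,k}^+\le\lambda\,t_{n,k-1}^+,\qquad t_{n+1,k}^-\ge\lambda\,t_{n,k}^-\qquad(n+2\le k\le N+1).
\]
Only $t_{n,n+1}^-$ is left unmatched, and it vanishes. Indeed, some $\delta_k(\sigma_{n+1,k})$ is positive by our supposition. Then $\delta_{n+1}(\sigma_{n+1,k})>0$ by repeated use of \eqref{eq:C}, and $t_{n,n+1}>0$ by \eqref{eq:B}. Summing over $k$ yields $0<g_{n+1}-a_{n+1}\le\lambda(g_n-a_n)$. We have proved the second lemma.

\begin{lemma}\label{lem:I}
If $n^*-1\le n<N$ and $g_n\le a_n$, then $g_{n+1}\le a_{n+1}$. In particular, $g_n\le a_n$ for all $n\ge\tilde n$.
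\end{lemma}

\paragraph{The equilibria.}
Let $n\ge n^*$, and suppose that the pairs in \eqref{eq:claim} are equilibria, and are played, at all later moments. At those moments $v_1=u$, except where $(F,F)$ is played, and there $v_1=V_k\ge a_k=u$. Hence $V_n\ge g_n$, with equality if $n\ge\tilde n-1$. It follows that $V_n\le a_n$ for $n\ge\tilde n$, by Lemma~\ref{lem:I}, and that $V_n>a_n$ for $n<\tilde n$, by \eqref{eq:ntilde}.

Now read off \eqref{eq:gain}. For $x\ge x_n$ both gains against $S$ are nonnegative, so $(S,S)$ is an equilibrium. For $x\le x_n$ both gains of player~II are nonpositive by Lemma~\ref{lem:II}, so $F$ is a best reply to either action. A best reply of player~I to $F$ is $S$ if $n\ge\tilde n$ and $F$ otherwise. By backward induction, the first two rows of \eqref{eq:claim} hold.

Let $n<n^*$. Then $a_n<0$, so $F$ is a best reply of player~I to $S$. By Lemma~\ref{lem:II}, $(F,S)$ is an equilibrium exactly when $x\ge y_n$, and $(F,F)$ exactly when $x\le y_n$ and $V_n\ge a_n$. If $V_n<a_n$, then $(S,F)$ is an equilibrium for $x\le x_n$. In that case, for $x_n<x<y_n$, both expected gains in \eqref{eq:gain} vanish when players I and II stop with the respective probabilities
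\begin{equation}\label{eq:mixed}
\frac{C_n(x)-b_n(x)}{C_n(x)+(1-2p)b_n(x)},\qquad \frac{a_n-V_n}{(1-2p)a_n-V_n}.
\end{equation}

Finally, let $p=1/2$. Then $v_1\ge u\ge0$ from the moment $n^*$ on. At earlier moments, backward induction gives $V_n\ge0>a_n$, and the payoffs $V_n$ and $-a_n$ of player~I are again nonnegative. This completes the proof of the theorem.

\begin{theorem}
Let $N\ge3$ and $0\le p\le1/2$. The game \eqref{eq:matrix} has a solution with the following properties.
\begin{enumerate}
\item Let $n\ge n^*$. For $x\ge x_n$ the pair $(S,S)$ is an equilibrium. For $x\le x_n$ the pair $(S,F)$ is an equilibrium if $n\ge\tilde n$, and $(F,F)$ is one if $n<\tilde n$.
\item Let $n<n^*$. There is $y_n\in[x_n,1)$ such that $(F,S)$ is an equilibrium if and only if $x\ge y_n$, and $(F,F)$ is one if and only if $x\le y_n$ and $V_n\ge a_n$. If $V_n<a_n$, then $(S,F)$ is an equilibrium for $x\le x_n$, and \eqref{eq:mixed} is one for $x_n<x<y_n$.
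\item If $p<1/2$, then $y_n>x_n$ for all $n<n^*$. If $p=1/2$, then $V_n>a_n$ for all $n<n^*$.
\end{enumerate}
\end{theorem}

\section{Numerical example.}
Take $N=3$ and $p=0.1$. Then $(a_1,a_2,a_3)=(-\frac16,\frac13,1)$, $x_1=(1+\sqrt6)/5\approx0.690$, $x_2=\frac12$ and $n^*=\tilde n=2$. At the moments $2$ and $3$ stopping is strictly dominant for player~I, so the continuation values below are the same in every solution.

\subsection{Shift of the threshold for player II.}
We have $b_2(y)=2y-1$ and $b_3=1$. For $x\ge\frac12$,
\[
b_1(x)=\tfrac52x^2-x-\tfrac12,\qquad C_1(x)=1.6\,x(1-x).
\]
Hence $y_1=(13+\sqrt{374})/41\approx0.789$. In the state $(1,\frac34)$ the list \eqref{eq:claim} prescribes $(F,S)$. But player~II gets $5/32$ there by stopping and $3/10$ by going forward. This contradicts Lemma~4 of~\cite{SS}.

\subsection{Early stopping of player I.}
Here $Tu(1,x)=0.6\,(\frac12-x)^+-0.8\,(1-x)(\frac13+x)$, and so
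\[
V_1=g_1=\frac3{40x_1}-\frac4{15}\bigl(1+x_1-x_1^2\bigr)\approx-0.215<-\frac16=a_1 .
\]
Thus $(F,F)$ is not an equilibrium in any state $(1,x)$, although $1<n^*$. This contradicts the lower left entry of \eqref{eq:claim}, which is Lemma~5 of~\cite{SS} and the case $n<n^*$ of its Lemma~3.

\section{Conclusion}\label{sec:end}
For $p\le1/2$ the equilibrium states given by Skarupski and Szajowski are correct from the moment $n^*$ on, with their threshold $\tilde n$. Before $n^*$, and for $p<1/2$, the informed player has to be more demanding than he would be alone. At the classical threshold stopping brings him nothing, while waiting has a positive value.

If $n^*$ is lowered by one, as in formula (12) of~\cite{SS}, then Lemmas 1 and 2 of that paper still follow, because our Lemma~\ref{lem:I} starts at $n^*-1$. Its Lemma~4 still fails for $p<1/2$ at every moment it covers. Its Lemma~5, and the corresponding part of its Lemma~3, then concern only $n\le n^*-2$, which our example does not reach. For these moments we have proved the equilibrium condition of player~II, the only one examined in~\cite{SS}. The condition of player~I is $V_n\ge a_n$. We have proved it for $p=1/2$; for $p<1/2$ and $n\le n^*-2$ we neither prove nor refute it.

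\end{document}
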